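\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\!\top}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\GOE}{\mathrm{GOE}}
\newcommand{\cK}{\mathcal K}
\newcommand{\cF}{\mathcal F}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\col}{col}

\title{Rounding Without an Eigensolve: The Matrix--Vector\\
Complexity of Determinantal MAP Selection}
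\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Determinantal MAP selection asks for the largest $k\times k$ principal minor
of an $n\times n$ positive semidefinite kernel. A recent matrix-free method
computes the leading eigenspace and rounds it with a projection DPP. A
pointwise inequality places the sample within a factor of about $\binom nk$ of
the spectral ceiling, provided that the eigenspace is exact. We ask how many
kernel--vector products are really needed, first for this guarantee and then
for a guarantee relative to the optimum.

The first answer is exactly $k$. The pointwise inequality holds without loss
when the eigenspace is replaced by the image of $k$ Gaussian vectors under the
kernel. No eigengap, oversampling or iteration is involved. With $k-1$
adaptive products, one cannot reliably find even a nonsingular submatrix.

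The second answer is a cube root. Up to logarithmic factors, approximating the
optimum within $\gamma^k$ takes $k+(n/\gamma^2)^{1/3}$ products, for every
$\gamma$ above an absolute constant. A limit of $r$ rounds adds
$(n/(\gamma^2r))^{1/2}$. We give a polynomial-time algorithm and a matching
lower bound against all adaptive randomized algorithms. Already for $k=1$,
locating a diagonal entry within a large constant factor of the maximum has
complexity $\widetilde\Theta(n^{1/3})$.
\end{abstract}

\section{Introduction}

Let $L\in\R^{n\times n}$ be positive semidefinite (PSD), with eigenvalues
$\lambda_1\ge\dots\ge\lambda_n$ and $\lambda_k>0$. The most probable size-$k$
set of the determinantal point process (DPP) with kernel $L$ solves
\[
 \OPT_k:=\max_{|S|=k}\log\det(L_S).
\]
This problem is NP-hard, and its value is at most the spectral ceiling
$U_k:=\sum_{i\le k}\log\lambda_i$ \cite{ko}. Write
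$\Delta(S):=U_k-\log\det(L_S)$.

Xu \cite{xu} rounds the matrix $U$ of leading eigenvectors by sampling from the
projection DPP $p_U(S)=\det(U_S)^2$. He proves $\Delta(S)\le-\log p_U(S)$, so a
sample has expected gap at most $\log\binom nk$. The method is matrix-free:
the eigensolver touches $L$ only through products $x\mapsto Lx$. However, the
theorem concerns the exact eigenspace, which an iterative solver only
approaches, at a rate that depends on the eigengap. The approximate case is
left in \cite{xu} to a future perturbation analysis. The guarantee therefore
comes without a bound on the number of products. This raises two questions.
\begin{enumerate}[leftmargin=1.7em,itemsep=2pt]
\item How many products does the spectral guarantee require?
\item How many are required to come within $e^{O(k)}$ of the optimum, as one
can in polynomial time when the whole kernel is available \cite{nikolov}?
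\end{enumerate}

Call $S$ \emph{$\gamma$-approximate} if
$\log\det(L_S)\ge\OPT_k-k\log\gamma$. The answer to the second question, for
algorithms that submit their products in $r$ rounds, is governed by
\begin{equation}\label{eq:qstar}
 \boxed{\quad q_*:=k+\Bigl(\frac n{\gamma^2}\Bigr)^{1/3}
 +\Bigl(\frac n{\gamma^2r}\Bigr)^{1/2}.\quad}
\end{equation}
The last term can be dropped when the number of rounds is unrestricted.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=*]
\item \textbf{The pointwise inequality without eigenvectors.} Let $G$ be an
$n\times k$ Gaussian matrix, and let $\bar p$ be the law of a projection-DPP
sample from the column space of $LG$. Then $\Delta(S)\le-\log\bar p(S)$ for all
$S$. The same holds at every later step of subspace iteration
(Theorem~\ref{thm:pointwise}).
\item \textbf{An exact threshold.} With $k-1$ products, the worst-case
probability of finding a nonsingular submatrix is at most $k/n$
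(Theorem~\ref{thm:k}).
\item \textbf{A sublinear approximation algorithm.} A $\gamma$-approximate set
can be found with $O(q_*\log^4n)$ products in $O(r\log^2n)$ rounds
(Theorem~\ref{thm:upper}). For $k\ge n^{1/3}$, an $e^{O(k)}$ approximation thus
costs only $\widetilde O(k)$ products.
\item \textbf{A matching lower bound.} Every $r$-round algorithm needs
$\Omega(q_*/\log^6n)$ products (Theorem~\ref{thm:lower}).
\end{enumerate}

\paragraph{Scope.}
We count products in exact real arithmetic. Entries of $L$, including diagonal
entries, are available only through products. The report contains no
experiments, and its constants and logarithmic factors are not optimized.

\section{Reader's Guide and Notation}

Section~\ref{sec:sketch} answers the first question.
Sections~\ref{sec:upper} and~\ref{sec:lower} answer the second and can be read
in either order. The letters $C,c$ denote positive absolute constants that may
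change between occurrences. For a real or complex matrix $M$, put
$\vol(M):=\det(M^*M)^{1/2}$. The matrix $E_J$ has columns $e_j$, $j\in J$.

\subsection*{The query model}
In each round an algorithm submits several vectors $x$ and receives the vectors
$Lx$. Its choices and its output are measurable functions of earlier answers
and a random seed. By Gram--Schmidt and padding, an algorithm with a budget of
$q\le n$ products may be assumed to submit exactly $q$ orthonormal vectors.

\subsection*{Nystr\"om approximations}
The queries $X$ and answers $LX$ determine
\[
 L\langle X\rangle:=LX(X\T LX)^+X\T L=L^{1/2}\Pi L^{1/2},
\]
where $\Pi$ projects onto $\col(L^{1/2}X)$. Hence
$0\preceq L\langle X\rangle\preceq L$, the approximation increases with
$\col(X)$, and the residual $R=L-L\langle X\rangle$ satisfies $RX=0$. If
$R_{ii}>0$, appending $e_i$ to $X$ performs the \emph{pivot}
$R\leftarrow R-Re_ie_i\T R/R_{ii}$.

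\subsection*{Gaussian facts}
A $\GOE(d)$ matrix is symmetric of order $d$. Its entries on and above the
diagonal are independent centered Gaussians, with variance $2/d$ on the
diagonal and $1/d$ off it. We use two standard facts.
\begin{enumerate}[label=(G\arabic*),leftmargin=3em]
\item After adaptively chosen linear measurements of a standard Gaussian
vector, its component orthogonal to the measured directions is conditionally
standard Gaussian.
\item For $d\ge m$, the singular values of a standard Gaussian $d\times m$
matrix lie within $\sqrt m+u$ of $\sqrt d$, except with probability
$2e^{-u^2/2}$. A $\GOE(d)$ matrix has norm at most $2+u$, except with
probability $2e^{-du^2/4}$ \cite{ds}.
\end{enumerate}

\section{Related Work}

\paragraph{DPP-MAP and sketched pivoting.}
Nikolov's deterministic polynomial-time algorithm approximates the largest
$k\times k$ principal minor of an explicit PSD matrix within $e^{k+o(k)}$
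\cite{nikolov}. Forming that matrix takes $n$ products. Greedy selection reads
only $k$ columns, but it also needs the diagonal. Projection DPPs built from
leading singular vectors were used for column selection in \cite{belhadji}.
Sampling from an approximate basis is known as adaptive randomized pivoting
\cite{ck,arp}, and its analyses bound reconstruction error. The sampler in
Section~\ref{sec:sketch} is therefore not new. Our contribution there is the
determinant inequality, which extends that of \cite{xu}.

\paragraph{Matrix-free diagonal estimation.}
Section~\ref{sec:upper} combines several known tools: the stochastic diagonal
estimator \cite{bks,dm}, deflation \cite{hutch,bn}, sketching the rows of a
square root \cite{ss,thesis}, and sample-and-prune selection \cite{kumar}. For
$k=1$, deflation and the stochastic estimator alone lead to about $\sqrt n$
products. Balancing deflation against polynomial degree also produces a cube
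root in low-rank approximation \cite{bcw}. We know of no earlier determination
of the product complexity of DPP-MAP, even for $k=1$.

\paragraph{Lower bounds for adaptive products.}
We use the conditional laws of GOE and Wishart matrices under adaptive queries,
as in \cite{ser,bhsw}. The reduction of \cite{chewi} simulates $q$ adaptive
queries by about $q^2$ block Krylov vectors. It is too generous for our hard
kernel, whose top spectral band has dimension only $\widetilde O(q)$. We follow
the adaptive process directly, using a resolvent borrowed from the theory of
eventually free block Jacobi matrices \cite{dps}.

\section{Rounding from a Single Sketch}\label{sec:sketch}

Let $G\in\R^{n\times k}$ be standard Gaussian, let $t\ge1$, and put $Y=L^tG$.
Almost surely $Y$ has rank $k$. Orthonormalize it and draw one sample from the
resulting projection DPP. The unconditional law of the sample is
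\[
 \bar p(S):=\E\,\frac{\det(Y_S)^2}{\det(Y\T Y)},\qquad |S|=k,
\]
where $Y_S$ consists of the rows in $S$. For $t=1$ this takes $k$ products in
one round.

\begin{lemma}[A matrix Cauchy moment]\label{lem:cauchy}
Let $G_1,G_2$ be independent standard Gaussian $d\times d$ matrices, and let
$A,B$ be positive diagonal matrices. Then
\[
 \E\,\frac{\det(BG_2)^2}{\det(G_1\T A^2G_1+G_2\T B^2G_2)}
 \le\frac{\det B}{\det A}.
\]
\end{lemma}

\begin{proof}
Put $K=G_1G_2^{-1}$ and $\Theta=AKB^{-1}$. The ratio inside the expectation is
$\det(I+\Theta\T\Theta)^{-1}$. The density of $K$ is proportional to
\[
 \int|\det G_2|^d\exp\bigl(-\tfrac12\tr G_2\T(I+K\T K)G_2\bigr)\,dG_2 .
\]
Substituting $G_2=(I+K\T K)^{-1/2}G_3$ gives the classical matrix Cauchy
density $c_d\det(I+K\T K)^{-d}$, which is at most $c_d$. The linear map
$K\mapsto\Theta$ has Jacobian $(\det A/\det B)^d$. Therefore
\[
 \E\det(I+\Theta\T\Theta)^{-d}
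 \le\Bigl(\frac{\det B}{\det A}\Bigr)^d
 \int c_d\det(I+\Theta\T\Theta)^{-d}\,d\Theta
 =\Bigl(\frac{\det B}{\det A}\Bigr)^d .
\]
Jensen's inequality finishes the proof.
\end{proof}

\begin{theorem}[Pointwise inequality for a Gaussian sketch]\label{thm:pointwise}
For every $t\ge1$ and every set $S$ of size $k$,
\[
 \boxed{\quad\det(L_S)\ge\Bigl(\prod_{i=1}^k\lambda_i\Bigr)\bar p(S).\quad}
\]
\end{theorem}

\begin{proof}
Write $L=O\diag(\lambda)O\T$ with $O$ orthogonal. Put $G'=O\T G$, which is
standard Gaussian, and $\lambda_J=\prod_{j\in J}\lambda_j$. All sums run over
$k$-sets.
\begin{enumerate}[leftmargin=2.1em,itemsep=4pt]
\item \emph{Pass to the eigenbasis.} By Cauchy--Binet,
\[
 \det Y_S=\sum_J\det(O_{S,J})\lambda_J^t\det G'_J,
 \qquad \det(Y\T Y)=\sum_T\lambda_T^{2t}\det(G'_T)^2 .
\]
Square the first sum and divide by the second. For $J\ne J'$, changing the sign
of a row of $G'$ indexed by $J\setminus J'$ negates the $(J,J')$ term. This
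term is bounded, so its mean is zero. Thus
\[
 \bar p(S)=\sum_J\det(O_{S,J})^2\pi_J,\qquad
 \pi_J:=\E\,\frac{\lambda_J^{2t}\det(G'_J)^2}{\sum_T\lambda_T^{2t}\det(G'_T)^2}.
\]
\item \emph{Compare $J$ with $[k]$.} We claim that
$\pi_J\le(\lambda_J/\lambda_{[k]})^t$. We may assume $\lambda_J>0$ and
$d:=|J\setminus[k]|\ge1$. In the denominator, keep only the sets with
$J\cap[k]\subseteq T\subseteq J\cup[k]$. Condition on the rows in $J\cap[k]$,
and project the other $2d$ relevant rows onto the $d$-dimensional orthogonal
complement of their span. The projections are independent standard Gaussians,
and the weighted volume of the common rows cancels. By Cauchy--Binet, what
remains is the ratio in Lemma~\ref{lem:cauchy}, with
$A=\diag(\lambda_i^t)_{i\in[k]\setminus J}$ and
$B=\diag(\lambda_j^t)_{j\in J\setminus[k]}$. The claim follows.
\item \emph{Sum over $J$.} Since $\lambda_J\le\lambda_{[k]}$ and $t\ge1$,
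\[
 \lambda_{[k]}\,\bar p(S)\le\sum_J\det(O_{S,J})^2\lambda_J=\det(L_S).\qedhere
\]
\end{enumerate}
\end{proof}

\begin{corollary}[Rounding guarantees]
If $S\sim\bar p$, then $\E\Delta(S)\le H(\bar p)\le\log\binom nk$, where $H$ is
Shannon entropy. For each $\delta\in(0,1)$, with probability at least
$1-\delta$ we have $\Delta(S)\le\log\bigl(\binom nk/\delta\bigr)$.
\end{corollary}

\begin{proof}
On the support of $\bar p$ we have $e^{\Delta(S)}\le1/\bar p(S)$. Averaging the
logarithm gives the first claim. Averaging the inequality itself gives
$\E e^{\Delta(S)}\le\binom nk$, and Markov's inequality gives the second.
\end{proof}

If $\lambda_k>\lambda_{k+1}$, then $\bar p\to p_U$ as $t\to\infty$, and we
recover the inequality of \cite{xu}.

\begin{example}[One multiplication is the critical amount]
Take $k=1$ and $L=\diag(1,\epsilon)$ with $0<\epsilon<1$. With $K$ a standard
Cauchy variable,
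$\bar p(\{2\})=\E(1+\epsilon^{-2t}K^2)^{-1}=\epsilon^t/(1+\epsilon^t)$.
The theorem bounds this by $\epsilon$. As $\epsilon\to0$, the bound is
asymptotically tight for $t=1$ and false for every $t<1$.
\end{example}

\begin{theorem}[Fewer than $k$ products fail]\label{thm:k}
For every algorithm using at most $k-1$ products and every $\eta>0$, there is a
PSD kernel of rank $k$ on which $\Pr[\det(L_S)>0]\le k/n+\eta$.
\end{theorem}

\begin{proof}
Let $V\in\R^{n\times(k-1)}$ be standard Gaussian, $L_0=VV\T$, and
$L=L_0+\epsilon e_ie_i\T$. Almost surely $L$ has rank $k$, and $\det(L_S)>0$
forces $i\in S$. We show that, for each $i$, the transcripts on $L$ and $L_0$
approach each other in total variation as $\epsilon\to0$.

Suppose that $j\le k-2$ orthonormal queries $X$ to $L_0$ have produced the
answers $Y$. Reveal $V\T X$ as well. Splitting $\R^{k-1}$ into $\col(V\T X)$
and its complement, (G1) gives
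\[
 L_0=Y(X\T Y)^{-1}Y\T+\widetilde V\widetilde V\T ,
\]
where $\widetilde V$ has $k-1-j$ independent standard Gaussian columns in
$\col(X)^\perp$. This conditional law depends only on $X$ and $Y$. The answer
to the next query $x$ is $Y(X\T Y)^{-1}Y\T x+\chi^2x+\chi g$. Here $\chi^2$ is
chi-squared with $k-1-j\ge1$ degrees of freedom, and $g$ is an independent
standard Gaussian orthogonal to $X$ and $x$. The random part has a density on
$\col(X)^\perp$.

Given the same history on $L$, the answer has the same random part and the
center
\[
 Y_\epsilon(X\T Y_\epsilon)^{-1}Y_\epsilon\T x+\epsilon e_ie_i\T x,
 \qquad Y_\epsilon=Y-\epsilon e_ie_i\T X .
\]
Multiplying either center by $X\T$ gives $Y\T x$, so their difference lies in
$\col(X)^\perp$. It tends to zero whenever $X\T Y\succ0$, which holds almost
surely on $L_0$. Translation is continuous in $L^1$. Coupling the answers one
at a time and using dominated convergence proves the claim.

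On $L_0$, the output contains an independent uniform index $i$ with probability
$k/n$. For small $\epsilon$, the success probability on $L$, averaged over $V$
and $i$, is thus at most $k/n+\eta$.
\end{proof}

\section{A Matrix-Free Approximation Algorithm}\label{sec:upper}

\begin{theorem}[Upper bound]\label{thm:upper}
There is an absolute constant $\gamma_0$ with the following property. For all
$\gamma\ge\gamma_0$ and $r\ge1$, a randomized polynomial-time algorithm returns
a $\gamma$-approximate set with probability at least $9/10$, using
$O(q_*\log^4n)$ products in $O(r\log^2n)$ rounds.
\end{theorem}

It suffices to find a $C\gamma$-approximate set for each $\gamma\ge1$, since
rescaling $\gamma$ by a constant changes $q_*$ by a constant. We may also
assume that $n$ is large. The algorithm builds a Nystr\"om approximation whose
residual has a small diagonal, and then optimizes that approximation.

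\subsection{When an approximation preserves the optimum}

For PSD $M$ define
\[
 \psi(M):=\max_{P\subseteq[n],\,|P|\ge k}\ \frac1{|P|}\sum_{j\ge k}\lambda_j(M_P).
\]
This quantity is monotone in the PSD order. It is used only in the analysis.

\begin{lemma}[A small residual diagonal suffices]\label{lem:stop}
Suppose $0\preceq M\preceq L$, $\psi(M)>0$, $\tau>0$, and $(L-M)_{ii}\le\tau$
for all $i$. Then
\[
 \max_{|T|=k}\det(L_T)\le\bigl(2+2\tau/\psi(M)\bigr)^k\max_{|S|=k}\det(M_S).
\]
\end{lemma}

\begin{proof}
Let $|J|<k$ and $\det M_J>0$. The matrix $M-M\langle E_J\rangle$ is PSD and
differs from $M$ by rank less than $k$. By Weyl's inequalities, its trace on
any $P$ is at least $\sum_{j\ge k}\lambda_j(M_P)$. Its diagonal entries are
zero on $J$ and equal $\det M_{J\cup\{i\}}/\det M_J$ elsewhere. One of these
ratios is therefore at least $\psi(M)$. Iterating gives
$\psi(M)^{k-|J|}\det M_J\le\max_{|S|=k}\det M_S$ for all $|J|\le k$.

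Put $R=L-M$. Since $M_T+\tau I\succeq\tau I$, and by Hadamard's inequality,
\[
 \det L_T\le\det(M_T+\tau I)\det(I+R_T/\tau)
 \le2^k\sum_{J\subseteq T}\tau^{k-|J|}\det M_J .
\]
Insert the previous bound and apply the binomial theorem.
\end{proof}

\subsection{Detecting large diagonal entries}

\begin{lemma}[Diagonal test]\label{lem:test}
Suppose $0\preceq R\preceq\rho I$. Let $\tau>0$, $\gamma\ge1$, $b\ge1$ and
$\kappa=2+\rho/(b\gamma\tau)$. Using $O(\sqrt\kappa\log\kappa)$ rounds of
$O(b\log n)$ products with $R$, one can find a set $\mathcal D$ such that, with
probability at least $1-n^{-2}$,
\[
 \{i:R_{ii}>\tau\}\subseteq\mathcal D\subseteq\{i:R_{ii}\ge\tau/(16\gamma)\}.
\]
\end{lemma}

\begin{proof}
Put $\delta=b\gamma\tau$. The function $(\lambda+\delta)^{-1/2}$ is analytic
and bounded by $(\delta/2)^{-1/2}$ inside the ellipse through $-\delta/2$ with
foci $0$ and $\rho$. The Bernstein parameter of this ellipse is at least
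$1+\sqrt{\delta/\rho}$. Truncating the Chebyshev series
\cite[Theorem~8.2]{trefethen} and rescaling gives a polynomial $g$ of degree
$O(\sqrt\kappa\log\kappa)$ with
$\frac12\le(\lambda+\delta)g(\lambda)^2\le1$ on $[0,\rho]$. The matrices
$B=Rg(R)$ and $E=\delta Rg(R)^2\succeq0$ then satisfy
\[
 \tfrac12R\preceq B^2+E\preceq R,\qquad E^2\preceq\delta B^2 .
\]

Let $\Omega$ be an $n\times w$ matrix of independent signs, with
$w=\lceil Cb\log n\rceil$. Put $a_i=(B^2)_{ii}$ and compute
\[
 \hat a_i=\|e_i\T B\Omega\|^2/w,\qquad \hat e_i=(E\Omega\Omega\T)_{ii}/w .
\]
By the Johnson--Lindenstrauss lemma for signs and Hoeffding's inequality, with
probability at least $1-n^{-2}$ every $i$ satisfies
\[
 a_i/2\le\hat a_i\le2a_i,\qquad
 |\hat e_i-E_{ii}|\le\tfrac1{16}\sqrt{(E^2)_{ii}/b}\le\tfrac1{16}\sqrt{\gamma\tau a_i}.
\]
Place $i$ in $\mathcal D$ if $\hat a_i\ge\tau/(8\gamma)$ or $\hat e_i\ge\tau/8$.

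If $\hat a_i\ge\tau/(8\gamma)$, then $R_{ii}\ge a_i\ge\tau/(16\gamma)$.
Otherwise $a_i<\tau/(4\gamma)$, so $|\hat e_i-E_{ii}|\le\tau/32$. In this case
$i\in\mathcal D$ implies $R_{ii}\ge E_{ii}\ge\tau/16$. Conversely,
$R_{ii}>\tau$ implies $E_{ii}\ge\tau/2-a_i\ge\tau/4$, and hence
$i\in\mathcal D$.
\end{proof}

\subsection{The algorithm and its analysis}

Set $s=\lceil2q_*\rceil$. If $s\ge n$, read the whole kernel and apply
\cite{nikolov}. Otherwise we use the guarantee for randomized subspace
iteration in \cite[Theorem~1]{mm}. After $O(\log n)$ rounds of $s$ products, it
returns an orthonormal $Q\in\R^{n\times s}$ such that, with probability
$99/100$,
\begin{equation}\label{eq:subspace}
 \|(I-QQ\T)L\|\le2\lambda_{s+1},\qquad \sigma_s(LQ)\ge\lambda_s/2 .
\end{equation}
Set $r'=\min(r,s)$, $b=\lceil s/r'\rceil$ and $m=\lceil Ck\log n\rceil$, with
$C$ large.

\begin{algorithm}[H]
\caption{Deflate, test and pivot}
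\begin{algorithmic}[1]
\State Compute $Q$. Put $R_0=L-L\langle Q\rangle$ and
       $\rho=4\lambda_s(L\langle Q\rangle)$. If $\rho=0$, skip the loop.
\For{each $\tau\in\{\rho,\rho/2,\rho/4,\dots\}$ with $\tau\ge\gamma s\rho/n$, in parallel}
 \State $R\gets R_0$; $\cA\gets[n]$.
 \For{$\lceil\log_2n\rceil+1$ stages}
  \State Apply Lemma~\ref{lem:test} to $R$ and set $\cA\gets\cA\cap\mathcal D$.
         If $\cA=\varnothing$, end this level.
  \State Draw $8m$ independent uniform indices from $\cA$ and query their columns.
  \State Scan these indices in order, pivoting on $i$ if currently
         $R_{ii}\ge\tau/(16\gamma)$.
 \EndFor
\EndFor
\State Let $M=L\langle X\rangle$, where $X$ contains all queries made.
\State \Return the output of Nikolov's algorithm on $M$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
A product with any residual costs one product with $L$.
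\begin{enumerate}[leftmargin=2.1em,itemsep=4pt]
\item \emph{Count products and rounds.} By \eqref{eq:qstar},
$n/\gamma^2\le s^2r'$. At every level, therefore,
$\rho/(b\gamma\tau)\le n/(b\gamma^2s)\le r'^2$. Each test takes $O(r'\log n)$
rounds and $O(s\log^2n)$ products. There are $O(\log n)$ parallel levels, each
with $O(\log n)$ stages. The stated costs follow.

\item \emph{Deflation.} Assume \eqref{eq:subspace}. From $R_0Q=0$ we get
$\|R_0\|\le2\lambda_{s+1}$ and
$\lambda_s(L\langle Q\rangle)\ge\sigma_s(LQ)\ge\lambda_s/2$. Thus
$R_0\preceq\rho I$. Taking $P=[n]$ and using $s\ge2k$ gives
\begin{equation}\label{eq:psi0}
 \psi(M)\ge\psi(L\langle Q\rangle)\ge s\rho/(8n).
\end{equation}

\item \emph{Each level clears the diagonal or makes $m$ pivots.} Put
$\tau'=\tau/(16\gamma)$. Diagonal entries only decrease, so if all tests
succeed, $\cA$ always contains $\{i:R_{ii}>\tau\}$. While at least half of
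$\cA$ has $R_{ii}\ge\tau'$, each scanned index is a pivot with probability at
least $1/2$. Consider the event that this condition still holds at the end of a
stage with fewer than $m$ pivots. Its probability is at most
$\Pr[\mathrm{Bin}(8m,1/2)<m]\le e^{-m}$.

With probability at least $9/10$, \eqref{eq:subspace} holds, all tests succeed
and no such event occurs. Assume this from now on. After a stage with fewer
than $m$ pivots, the next test removes more than half of $\cA$. So either the
level makes $m$ pivots, or $\cA$ becomes empty and $\max_i(L-M)_{ii}\le\tau$.

\item \emph{Many pivots make $\psi$ large.} Let $P$ be the first $m$ pivots of
a level. Then $M_P=L_P\succeq(R_0)_P$ and $\det(R_0)_P\ge\tau'^m$. All
eigenvalues of $(R_0)_P$ are at most $\rho\le16n\tau'$. The geometric mean of
its $m-k+1$ smallest eigenvalues is therefore at least
$\tau'(16n)^{-(k-1)/(m-k+1)}\ge\tau'/2$. By the arithmetic--geometric mean
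inequality,
\begin{equation}\label{eq:psi1}
 \psi(M)\ge\tau'/4=\tau/(64\gamma).
\end{equation}

\item \emph{Choose the right level.} If $M=L$, we are done. Otherwise let
$\tau$ be the smallest number $\rho2^{-j}$, $j\ge0$, that bounds the diagonal
of $L-M$. If level $\tau/2$ was run, it made $m$ pivots, and \eqref{eq:psi1}
gives $\tau\le128\gamma\psi(M)$. If it was not run, then
$\tau<2\gamma s\rho/n$, and \eqref{eq:psi0} gives the same bound. By
Lemma~\ref{lem:stop}, replacing $L$ by $M$ lowers the largest minor by a factor
of at most $(258\gamma)^k$. Nikolov's algorithm loses another $C^k$, and
$\det L_S\ge\det M_S$.\qedhere
\end{enumerate}
\end{proof}

\section{The Matching Lower Bound}\label{sec:lower}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $1\le k\le n/2$, $\gamma\ge1$ and $r\ge1$. Suppose an algorithm uses at
most $q$ products in $r$ rounds, and returns a $\gamma$-approximate set with
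probability at least $2/3$ on every PSD kernel of rank at least $k$. Then
$q\ge c\,q_*/\log^6n$.
\end{theorem}

We hide $k$ large diagonal entries in a random background. To see them, an
algorithm must find combinations of its queries that the background nearly
annihilates. We give the background equal trace on each dyadic scale of its
spectrum, and show that such combinations are then hard to find. Throughout
this section $r\le q$, and
\[
 m_b:=\min(r,q/b),\qquad b=1,\dots,q .
\]

\subsection{Adaptive queries to one spectral band}

Consider a deterministic procedure that multiplies a matrix $W$ by vectors
$a_1,\dots,a_q$ in $r$ rounds. Say that it is \emph{seeded by}
$\Xi=[\xi_1,\dots,\xi_q]$ if each $a_j-\xi_j$ is a linear combination of
answers from earlier rounds. The coefficients may depend on those answers. In
matrix form,
\begin{equation}\label{eq:seeded}
 A=\Xi+WAN,\qquad P(\mu):=(I-\mu N)^{-1},
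\end{equation}
where $N$ is strictly block upper triangular, so $N^r=0$. The next lemma says
that $Ay$ cannot be small unless the vector polynomial $P(\mu)y$ is small on
the spectrum of $W$. It also controls $b$ such vectors at once.

\begin{lemma}[One band]\label{lem:band}
Let $d\ge Cq$, $H\sim\GOE(d)$, $\omega>0$ and $W=\omega(3I+H)$. Consider a
procedure seeded by a fixed $\Xi\in\R^{d\times q}$ of rank $q$. With
probability at least $1-4re^{-q/4}$, the matrix $WA$ has rank $q$, and for
every $b\le q$ and $Y\in\R^{q\times b}$,
\[
 \int_{2\omega}^{4\omega}\vol\bigl(\Xi P(\mu)Y\bigr)^{2/b}\,d\mu
 \le4\omega\,e^{Cm_b\sqrt{q/d}}\;\frac{\|AY\|_F^2}{b}.
\]
\end{lemma}

\begin{proof}
Put $\epsilon=\sqrt{q/d}$.

\emph{Step 1: Describe one round.} Between rounds, let $\cQ$ be the span of the
queries so far. Let $\cK$ be the span of all $q$ seeds and the answers so far.
Then $\cQ+H\cQ\subseteq\cK$. Put $\cF=\cK\cap\cQ^\perp$, with orthogonal
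projector $\Pi$. We maintain that the seeds and answers are linearly
independent. By \eqref{eq:seeded}, the past and next queries are then linearly
independent vectors of $\cK$. In particular $\dim\cF=q$.

A round of $h$ queries enlarges $\cQ$ by $h$ orthonormal vectors of $\cF$, which
form the columns of a matrix $F$. By (G1), the compression of $H$ to
$\cQ^\perp$ still has its unconditioned law. Write the component of $HF$
orthogonal to $\cK$ in polar form $F'\beta$, where $F'$ has orthonormal columns
and $\beta\succeq0$ has order $h$. Since $\dim\cK\le2q$, (G2) shows that, except
with probability $4e^{-q/4}$,
\begin{equation}\label{eq:round}
 \|\Pi H\Pi\|\le3\epsilon,\qquad\|\beta-I\|\le4\epsilon .
\end{equation}
Assume this in every round. Then $\beta$ is invertible, so linear independence
is maintained. The new spaces are $\cK'=\cK\oplus\col(F')$ and
$\cF'=(\cF\cap\col(F)^\perp)\oplus\col(F')$.

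\emph{Step 2: Define a resolvent from the known entries.} Let $T$ be the
compression of $H-\Pi H\Pi$ to $\cK$. It agrees with $H$ on $\cQ$. For
$\nu=2\cos\theta\in[-1,1]$ with $0<\theta<\pi$, put $\zeta=e^{-\mathrm i\theta}$.
On the complexification of $\cK$, define
\[
 \mathcal M=T-\nu I+\zeta\Pi,\qquad\mathcal G=\mathcal M^{-1}.
\]
We have $\operatorname{Im}x^*\mathcal Mx=-\sin\theta\,\|\Pi x\|^2$. So
$\mathcal M$ is invertible unless $\nu$ is an eigenvalue of $T$, and we discard
these finitely many values. Taking $x=\mathcal Gv$ gives
\begin{equation}\label{eq:ward}
 \operatorname{Im}v^*\mathcal Gv=\sin\theta\,\|\Pi\mathcal Gv\|^2 .
\end{equation}
For $v=\Pi v$, Cauchy--Schwarz now gives
$\|\Pi\mathcal G\Pi\|\le1/\sin\theta\le2$.

Replace $\nu$ by $z$ in the upper half-plane, and $\zeta$ by the root of
$\zeta+\zeta^{-1}=z$ in the unit disc. This root has negative imaginary part.
Hence $v^*\mathcal Gv$ is analytic in $z$, has nonnegative imaginary part, and
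is asymptotic to $-\|v\|^2/z$. By the Herglotz representation, it is the
Stieltjes transform of a positive measure of mass $\|v\|^2$. The absolutely
continuous part of that measure has density
$\pi^{-1}\operatorname{Im}v^*\mathcal Gv$. Since $\sin\theta/\pi>1/4$ on
$[-1,1]$, \eqref{eq:ward} yields
\begin{equation}\label{eq:bessel}
 \int_{-1}^1\|\Pi\mathcal Gv\|^2\,d\nu\le4\|v\|^2\qquad(v\in\cK).
\end{equation}

\emph{Step 3: One round barely changes $\Pi\mathcal G$.} Use primes for the
objects after the round, and the columns of $F'$ as new coordinates. Then
\[
 \mathcal M'=\begin{pmatrix}\mathcal M+E_0-\zeta FF\T&F\beta\\
 \beta F\T&-\zeta^{-1}I\end{pmatrix},\qquad
 E_0=\Pi H\Pi-(\Pi-FF\T)H(\Pi-FF\T).
\]
For $v\in\cK$, block elimination gives
$\mathcal G'v=x+\zeta F'\beta F\T x$, where
\[
 (\mathcal M+E)x=v,\qquad E=E_0+\zeta F(\beta^2-I)F\T .
\]
The matrix $E=\Pi E\Pi$ has rank at most $3h$, and $\|E\|\le C\epsilon$ by
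\eqref{eq:round}. Let $\mathcal U$ be the isometry from $\cF$ to $\cF'$ that
sends $F$ to $\zeta F'$ and fixes $\cF\cap\col(F)^\perp$. Then
\[
 \Pi\mathcal Gv=(I+\Pi\mathcal G\Pi E)\,\Pi x,\qquad
 \Pi'\mathcal G'v=\mathcal U\bigl(I+F(\beta-I)F\T\bigr)\Pi x .
\]
Thus $\Pi\mathcal Gv=(I+D)\,\mathcal U^{-1}\Pi'\mathcal G'v$, where $D$ does not
depend on $v$, has rank at most $4h$, and has norm at most $C\epsilon$. At most
$4h$ singular values of $I+D$ exceed one. So $I+D$ expands $b$-dimensional
volumes by at most $e^{C\epsilon\min(b,h)}$.

Before the first round, $\Pi\mathcal G=-\zeta I$ on $\col(\Xi)$. The sum of
$\min(b,h)$ over all rounds is at most $\min(br,q)=bm_b$. For the final $\Pi$
and $\mathcal G$, and every $\Phi\in\R^{q\times b}$, it follows that
\begin{equation}\label{eq:volume}
 \vol(\Xi\Phi)\le e^{C\epsilon bm_b}\vol(\Pi\mathcal G\Xi\Phi).
\end{equation}

\emph{Step 4: Evaluate the polynomial.} At the end the columns of $A$ lie in
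$\cQ$, so $\mathcal MA=(H-\nu I)A$. Hence $\Pi\mathcal G(H-\nu I)A=\Pi A=0$.
With $\mu=\omega(3+\nu)$, this says $\Pi\mathcal GWA=\mu\Pi\mathcal GA$.
Applying $\Pi\mathcal G$ to \eqref{eq:seeded} gives
$\Pi\mathcal G\Xi P(\mu)=\Pi\mathcal GA$. By \eqref{eq:volume} and the
arithmetic--geometric mean inequality,
\[
 \vol(\Xi P(\mu)Y)^{2/b}\le e^{C\epsilon m_b}\|\Pi\mathcal GAY\|_F^2/b .
\]
Integrate, and apply \eqref{eq:bessel} to each column of $AY$.
\end{proof}

\subsection{A background that is hard to annihilate}

Assume that $n$ is large and $\log^2n\le q\le\sqrt n$. Put
$J=\lceil2\log_2(2q)\rceil$ and $d_0=q\lceil\log n\rceil^2$. For
$\ell=0,\dots,J$, let
\[
 d_\ell=2^\ell d_0,\qquad\omega_\ell=2^{-\ell-2},\qquad
 W_\ell=\omega_\ell(3I+H_\ell),\qquad H_\ell\sim\GOE(d_\ell).
\]
Let $W=\bigoplus_\ell W_\ell$, and let $V$ be standard Gaussian with $n$ rows
and $\sum_\ell d_\ell$ columns. The matrices $V,H_0,\dots,H_J$ are independent.
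The following lemma, proved in the appendix, carries information from the bands
to the point $\mu=0$.

\begin{lemma}[Extrapolation to zero]\label{lem:zero}
For each $m\ge1$ there is a random variable $\mu\in[1/(8m^2),1]$, with density
at most $1/(m\mu^{3/2})$, such that every polynomial $f$ with $f(0)\ne0$
satisfies $\log|f(0)|\le\E\log|f(\mu)|+2\deg(f)/m$.
\end{lemma}

\begin{proposition}[Conditioning of the explored directions]\label{prop:cond}
Let an algorithm make orthonormal queries $X\in\R^{n\times q}$ to $VWV\T$ in
$r$ rounds, and put $Z=WV\T X$. With probability at least $1-1/n$, the matrix
$Z$ has rank $q$ and
\[
 \tr\bigl[(Z\T Z)^{-1}\bigr]\le Cqr/d_0 .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: Obtain a seeded procedure.} In each round reveal, in this order,
the new columns of $A=V\T X$, of $Z=WA$, and of $VZ$. Condition on $W$ and on
everything revealed in earlier rounds. For a new query $x_j$, the component of
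$a_j=V\T x_j$ in the span of the old columns $z_i$ is known, because
$z_i\T a_j=(Vz_i)\T x_j$. The queries are orthonormal, so by (G1) the remaining
components are independent standard Gaussians in the complement of that span.
We generate them by projecting fresh standard Gaussian vectors $\xi_j$.

Likewise, the new columns of $VZ$ can be generated from the revealed vectors
and further fresh Gaussians. These rules involve $W$ only through $Z$. We may
therefore draw all the fresh Gaussians in advance, independently of $W$. Given
them and the algorithm's seed, we have a deterministic procedure on $W$ seeded
by $\Xi$.

Block $\ell$ of \eqref{eq:seeded} reads $A_\ell=\Xi_\ell+W_\ell A_\ell N$, with
the same $N$ for every $\ell$. After conditioning on the other blocks of $W$,
Lemma~\ref{lem:band} applies to $W_\ell$. By (G2) and a union bound, with
probability at least $1-1/n$ its conclusion holds for every $\ell$, together
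with
\begin{equation}\label{eq:good}
 W_\ell\succeq\tfrac12\omega_\ell I,\qquad\Xi_\ell\T\Xi_\ell\succeq\tfrac14d_\ell I .
\end{equation}
Fix such an outcome.

\emph{Step 2: Form a scalar polynomial.} Let $s_1\ge\dots\ge s_q$ be the
eigenvalues of $(Z\T Z)^{-1}$. Fix $b$. Let $Y$ contain the first $b$
eigenvectors, scaled so that $ZY$ has orthonormal columns. Define
\[
 f(\mu)=\vol(P(\mu)Y)^2,\qquad\text{so that}\qquad f(0)=s_1\cdots s_b\ge s_b^b .
\]
The entries of $P$ have degree less than $r$, so its $b\times b$ minors have
degree at most $br$. Also $\det(I-\mu N)=1$. By Jacobi's identity, these minors
equal complementary minors of $I-\mu N$ up to sign, so they have degree at most
$q$. Cauchy--Binet gives $\deg f\le2bm_b$.

\emph{Step 3: Add the bands.} By Lemma~\ref{lem:band}, \eqref{eq:good} and
$\omega_\ell d_\ell=d_0/4$,
\[
 \int_{2^{-\ell-1}}^{2^{-\ell}}f^{1/b}\,d\mu
 \le\frac{256}{d_0}\,e^{Cm_b\sqrt{q/d_\ell}}\,\frac{\|W_\ell A_\ell Y\|_F^2}{b}.
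\]
On this interval $\sqrt{q/d_\ell}\le\sqrt{2\mu}/\log n$. Moreover
$\sum_\ell\|W_\ell A_\ell Y\|_F^2=\|ZY\|_F^2=b$, and the intervals cover
$[1/(8q^2),1]$. For a suitable constant $C_0$, therefore,
\[
 \int_{1/(8q^2)}^1g(\mu)\,d\mu\le\frac{256}{d_0},\qquad
 g(\mu):=f(\mu)^{1/b}e^{-C_0m_b\sqrt\mu/\log n}.
\]

\emph{Step 4: Extrapolate.} Take $\mu$ from Lemma~\ref{lem:zero} with $m=m_b$.
Its density is at most $23m_b^2$, and $\E\sqrt\mu\le\log(8m_b^2)/m_b$. By that
lemma and Jensen's inequality,
\[
 \log s_b\le4+\log\E g(\mu)+\frac{C_0m_b}{\log n}\E\sqrt\mu
 \le\log\frac{Cm_b^2}{d_0}.
\]
Finally, $\sum_bm_b^2\le qr+q^2\sum_{b>q/r}b^{-2}\le3qr$.
\end{proof}

\subsection{Hiding the optimal subset}

We need a form of the Gaussian shift bound for adaptive measurements. Its proof
is in the appendix.

\begin{lemma}[Adaptive Gaussian shifts]\label{lem:shift}
Let $\xi$ be standard Gaussian in a Euclidean space. At each of finitely many
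steps, a vector $v_j$ and an offset $\delta_j$ are chosen as functions of the
earlier observations. The observation is $\langle v_j,\xi\rangle$ under $P_0$,
and $\langle v_j,\xi\rangle+\delta_j$ under $P_1$. Put
\[
 \varrho=\inf\{\|h\|:\langle v_j,h\rangle=\delta_j\text{ for all }j\}\in[0,\infty].
\]
For every $\eta>0$, the laws of the two transcripts are within total variation
distance $P_0(\varrho>\eta)+\eta/2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Theorem~\ref{thm:k} gives $q\ge k$. We may assume that $n$ is large. Pad the
algorithm so that $q\ge\log^2n$, which multiplies $q$ by $O(\log^2n)$, and
replace $r$ by $\min(r,q)$. It now suffices to rule out
\begin{equation}\label{eq:few}
 \gamma q\sqrt r\le c_0\sqrt n/\log^4n
\end{equation}
for a small constant $c_0$. Indeed, the reverse inequality yields the third
term of \eqref{eq:qstar}, and together with $r\le q$ it yields the second. So
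assume \eqref{eq:few}. Then $k\le q\le\sqrt n$ and $\gamma\le\sqrt n$.

\emph{Step 1: Construct the kernel.} Put $\sigma=d_0\log n$. With an independent
$H_\star\sim\GOE(n)$, let
\[
 L_0=VWV\T+\sigma(3I+H_\star).
\]
By (G2), with probability $1-o(1)$ all the GOE matrices have norm at most
$5/2$, and block $\ell$ of every row of $V$ has squared norm at most $2d_\ell$.
Then $L_0\succ0$ and $\max_i(L_0)_{ii}\le C_1\sigma$ for an absolute constant
$C_1$. Let $S_\star$ be an independent uniform $k$-set, and define
\[
 L=L_0+\Gamma\sum_{i\in S_\star}e_ie_i\T,\qquad\Gamma=3\gamma C_1\sigma .
\]
Extend the algorithm arbitrarily to the rare inputs that are not PSD.

\emph{Step 2: One planted entry is invisible.} Order $S_\star$ at random. Fix
the algorithm's seed and all but the last planted index. Let $P_0$ describe the
run without the last planted term, and $P_i$ the run with that term equal to
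$\Gamma e_ie_i\T$. Under $P_0$ we may regard $H_\star$ as internal randomness of
an algorithm querying $VWV\T$. Thus Proposition~\ref{prop:cond} applies.

Condition on $W$. The pair $(V,H_\star)$ is standard Gaussian for the squared
norm $\|V\|_F^2+\frac n2\|H_\star\|_F^2$. For each query $x$, first observe
$V\T x$ with offset zero, which determines $z=WV\T x$. Then observe
$Vz+\sigma H_\star x$ with offset $\Gamma e_ie_i\T x$. These are adaptive linear
measurements, and they determine the answers that the algorithm receives. When
$Z$ has rank $q$, all the offsets are produced by the single shift
\[
 \delta V=\Gamma(I-XX\T)e_ie_i\T XZ^+,\qquad
 \delta H_\star=\frac\Gamma\sigma XX\T e_ie_i\T XX\T .
\]
Indeed, $\delta V\T X=0$ and
$\delta V\,Z+\sigma\,\delta H_\star X=\Gamma e_ie_i\T X$. The quantity in
Lemma~\ref{lem:shift} therefore satisfies
\[
 \varrho_i\le\Gamma\|e_i\T XZ^+\|+\frac{\Gamma\sqrt n}\sigma\|e_i\T X\|^2 .
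\]
On the event of Proposition~\ref{prop:cond}, Cauchy--Schwarz gives
\[
 \frac1n\sum_i\varrho_i
 \le\Gamma\sqrt{\frac{Cqr}{d_0n}}+\frac{\Gamma q}{\sigma\sqrt n}
 \le C\gamma q\sqrt{r/n}\,\log^2n .
\]
Put $\eta=1/(100\log n)$. By \eqref{eq:few}, this average is at most $\eta^2$
when $c_0$ is small. Apply Markov's inequality to $i$, use
Lemma~\ref{lem:shift}, and average over $W$. We obtain
\[
 \frac1n\sum_id_{\mathrm{TV}}(P_0,P_i)\le\frac1n+\eta+\frac\eta2 .
\]

\emph{Step 3: The output is poor.} The last planted index is uniform on
$n-k+1\ge n/2$ values. So it belongs to the output $S$ with probability at most
$2k/n+2/n+3\eta\le4\eta$. By symmetry, $\E|S\cap S_\star|\le4\eta k$. With
probability at least $9/10-o(1)$, the bounds of Step~1 hold and
$|S\cap S_\star|\le40\eta k$. Hadamard's inequality then gives
\[
 \det(L_S)\le(C_1\sigma)^k(1+3\gamma)^{40\eta k}\le(2C_1\sigma)^k,
 \qquad\text{while}\qquad
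 \det(L_{S_\star})\ge(3\gamma C_1\sigma)^k .
\]
On this event $L$ is positive definite and $S$ is not $\gamma$-approximate.
This contradicts the success probability $2/3$.
\end{proof}

\section{Discussion and Limitations}

\paragraph{A guarantee is different from a reported certificate.}
Theorem~\ref{thm:pointwise} bounds $\Delta(S)$ without computing $U_k$.
Reporting the gap of a particular set still requires upper bounds on the
eigenvalues. Also, $H(\bar p)$ can exceed $H(p_U)$, so further iterations may
help on a given instance even though the universal bound holds after the first.

\paragraph{Entry access changes the problem.}
The hard instance of Theorem~\ref{thm:lower} is easy if the diagonal is given.
The cube-root bound concerns kernels available only as operators, such as
covariances applied through a linear solve.

\paragraph{Remaining cases.}
The upper and lower bounds on rounds differ by a factor $O(\log^2n)$. They
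therefore do not settle the strictly one-round complexity for large $k$. We
also have no matching upper bound for $1<\gamma<\gamma_0$.

\section{Conclusion}

Projection-DPP rounding does not need the leading eigenspace. Its pointwise
inequality already holds after $k$ Gaussian products, and fewer products cannot
ensure a finite gap. Competing with the optimum within $e^{O(k)}$ has a
different price, $\widetilde\Theta(k+n^{1/3})$. The second term is the cost of
locating large diagonal entries against a background whose trace is spread
over all spectral scales.

\appendix
\section{Additional Proof Details}

\subsection{Proof of Lemma~\ref{lem:zero}}

Let $t$ have the arcsine law on $[1,4m^2]$, let $a$ be independent and uniform
on $[1/2,1]$, and put $\mu=a/t$. Since $\frac2\pi\arcsin u\le u$, we have
$\Pr[t\le x]\le\sqrt x/(2m)$. Given $t$, the density of $\mu$ is $2t$ on
$[1/(2t),1/t]$. Its unconditional density is thus at most
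$(2/\mu)\Pr[t\le1/\mu]\le1/(m\mu^{3/2})$.

The arcsine law is the equilibrium measure of its interval. The classical
formula for its logarithmic potential gives
\[
 \E\log|t-u|\ge\log\frac{4m^2-1}4\quad(u\in\mathbb C),\qquad
 \E\log t=\log\frac{(2m+1)^2}4 .
\]
For each root $z$ of $f$, it follows that
\[
 \E\log|1-\mu/z|=\E\log|t-a/z|-\E\log t\ge\log\frac{2m-1}{2m+1}\ge-\frac2m .
\]
Sum over the roots, using $f(\mu)=f(0)\prod_z(1-\mu/z)$. \qed

\subsection{Proof of Lemma~\ref{lem:shift}}

Define $\varrho_j$ like $\varrho$, using only the first $j$ constraints. The
sequence $\varrho_j$ is nondecreasing, and $\varrho_j$ is known before
observation $j$. Stop both experiments just before the first $j$ with
$\varrho_j>\eta$.

Consider a step before the stop. If $v_j$ is a linear combination of earlier
vectors, the offsets obey the same relation because $\varrho_j<\infty$. The
observation is then the same function of the past in both experiments.
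Otherwise, apply Gram--Schmidt to $v_j$, and the same linear operations to the
observations and offsets. By (G1), the transformed observation is conditionally
$N(0,1)$ under $P_0$ and $N(\tilde\delta_j,1)$ under $P_1$, where
$\tilde\delta_j^2=\varrho_j^2-\varrho_{j-1}^2$.

By the chain rule, the relative entropy of the stopped transcripts is at most
$\eta^2/2$. By Pinsker's inequality, they can be coupled to agree except with
probability $\eta/2$. Under $P_0$, stopping occurs with probability
$P_0(\varrho>\eta)$. Outside these two events the full transcripts agree. \qed

\end{document}
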